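\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\st}[2]{\medskip\noindent\textbf{#1} (#2).}
\title{The Optimal Wasserstein Accountant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein differential privacy (WDP) bounds the transport distance between the outputs of an algorithm on adjacent datasets. The accountant of Yang, Qi and Zhou charges every step an amount that grows with the noise and the dimension, and its composition rule fails for adaptive mechanisms. We prove an adaptive composition theorem based on a coupling of whole trajectories, and use it to determine the worst-case budget of noisy stochastic gradient descent (SGD). For non-expansive updates we give a formula that is correct up to an absolute constant for every order, sampling rate, noise level, contraction rate, dimension and number of steps. It covers the release of the last iterate and the release of all iterates. For expansive updates the bounds match up to a further constant factor in the noise level of one term. Every coupling built one step at a time can miss the optimal budget by a polynomial factor.
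\end{abstract}

\section{Introduction}

Training with noisy SGD \cite{abadi} requires an accountant that turns the parameters of a run into a privacy budget. Yang, Qi and Zhou \cite{yqz} proposed to measure this budget by the Wasserstein distance $W_\mu$. Their main result (Theorems 1--3 and Corollary 1 of \cite{yqz}) treats $T$ Gaussian steps in dimension $d$, with sampling rate $q$ and noise level $\sigma$. It sums one Gaussian moment per step, and the resulting budget is at least $0.97\,T\sigma d^{1/\mu}$.

This leaves two problems. The budget does not vanish as $q\to0$, although the two output laws then merge. Moreover, losses cannot simply be added under adaptivity, because a later step can magnify an earlier difference (Section \ref{sec:comp}). A valid accountant must therefore involve the Lipschitz constant $L$ of the updates. In this paper we find the best such accountant, up to constants. Our contributions are as follows.

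Firstly, we prove an advanced composition theorem for subsampled Gaussian mechanisms whose steps may depend on the entire past (Theorem 1). It charges for the \emph{posterior probability} that a record was sampled, computed from an auxiliary trajectory in which the effect of the record is spread over many steps.

Secondly, we show that the same posterior determines the loss of one step within a factor $12$, for all parameters (Theorem 2).

Thirdly, we determine the worst-case budget of noisy SGD (Theorem 3, the main result). For $L\le1$ and unit sensitivity, the budget of the last iterate is, up to an absolute constant,
\[
qN+\frac{w}{q^{1/\mu}}\,\big\|\mathrm{Bin}(\lceil\min\{N,K\}\rceil,q)\big\|_\mu .
\]
Here $N=\sum_{k<T}L^k$, $w$ is the loss of one step, and $K$ is an explicit window length that does not depend on $T$. Thus steps before the last $K$ cost only their mean, however large $w/q$ is. One coupling attains this bound at all times simultaneously. We also treat $L>1$, and give a bound with explicit constants (Corollary 1).

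Fourthly, we show that step-by-step couplings cannot prove this result. In one example the optimal budget has order $q^{1/2}$, every step-by-step coupling costs at least order $q^{1/4}$, and the sum of the exact one-step losses has order $1$.

\section{Related Work}

Running two copies of SGD with shared randomness \cite{hrs} gives the sharp bound for $\mu=1$. Markov chain perturbation theory \cite{rs} gives time-uniform Wasserstein stability under other assumptions, including dissipativity \cite{zhu}. Coupling the two transition kernels optimally at each step is a classical device \cite{marton,dgw}. Paulin and Whalley \cite{pw} and Xiong and Rao \cite{xr} recently used it for Langevin samplers, where the Gaussian noise of a step absorbs the minibatch error of that step. Our coupling also uses the noise of later steps.

That later noise hides earlier differences is the principle of privacy amplification by iteration \cite{fmtt,at}, which concerns divergences. Our auxiliary trajectory is the shifted interpolated process of Bok, Su and Altschuler \cite{bsa}. They fix its parameter to bound a trade-off function, whereas we vary the parameter and transport mass along the resulting curve of laws. Replacing a velocity by its conditional expectation is standard in dynamic optimal transport \cite[Chapter 8]{ags} and underlies rectified flows \cite{liu}. Steinke et al.\ \cite{steinke} proposed binomial mixtures of Gaussians as a heuristic for last-iterate $(\varepsilon,\delta)$-privacy, and tested it on scalar quadratic losses. Theorem 3 shows that in WDP these examples are extremal up to constants. We know of no earlier matching bounds that are uniform in $\mu$, $q$ and $\sigma$.

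\section{Wasserstein Differential Privacy}

We write $|\cdot|$ for the Euclidean norm and $\|X\|_\mu=(\E|X|^\mu)^{1/\mu}$. Throughout, $\mu\in[1,\infty)$, $q\in(0,1)$ and $l=\log(1/q)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\st{Definition 1}{WDP \cite{yqz}} Let $W_\mu(X,X')$ be the infimum of $\|X-X'\|_\mu$ over all couplings of the two laws. An algorithm is $(\mu,\varepsilon)$-WDP if its outputs on any two adjacent datasets satisfy $W_\mu\le\varepsilon$. For trajectories we use the ground metric $(\sum_t|y_t-y_t'|^\mu)^{1/\mu}$.

\st{Definition 2}{Adaptive Subsampled Gaussian Mechanism} Let $B_t\sim\mathrm{Bernoulli}(q)$ and $Z_t\sim\mathcal N(0,I_d)$ be independent, $1\le t\le T$. The runs with and without a given record are
\[
Y_t=F_t^{B_t}(Y_{<t})+\sigma_tZ_t,\qquad Y_t'=F_t^0(Y'_{<t})+\sigma_tZ_t,
\]
where $\sigma_t>0$ and $|F_t^1-F_t^0|\le\Delta_t$ everywhere. A nonnegative, strictly lower triangular matrix $A$ is an \emph{influence matrix} if, for $b=0$ and $b=1$,
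\begin{equation}\label{eq:infl}
|F_t^b(y)-F_t^b(y')|\le\sum_{u<t}A_{tu}|y_u-y'_u| .
\end{equation}
We put $R_r=(I-rA)^{-1}=\sum_k(rA)^k$ and $\Delta=\mathrm{diag}(\Delta_t)$.

The maps may depend on an independent seed with countably many values, such as the sampling decisions for the other records. We fix the seed. A bound valid for every seed survives mixing the couplings.

\st{Definition 3}{Noisy SGD} For $L>0$, the class $\cC_L$ consists of the mechanisms, in any dimension, with $\Delta_t=1$ and $\sigma_t=\sigma$, in which each $F_t^b$ is an $L$-Lipschitz function of $y_{t-1}$. The point $y_0$ is fixed. The worst-case budgets are
\[
\varepsilon^*_T=\sup_{\cC_L}W_\mu(Y_T,Y'_T),\qquad\varepsilon^*_{\rm all}=\sup_{\cC_L}W_\mu(Y,Y').
\]

The unit of length is the largest contribution of one record to one update, so $\sigma$ is the noise multiplier. Gradient steps of size $\eta\le2/M$ on convex $M$-smooth batch losses have $L=1$, and strong convexity with $\eta<2/M$ gives $L<1$. Any $M$-Lipschitz batch gradient, clipped or not, gives $L=1+\eta M$.

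\medskip\noindent\textbf{Scalar quantities.} Let $S_n\sim\mathrm{Bin}(n,q)$ and $Z\sim\mathcal N(0,1)$ be independent. Define
\begin{align*}
b_\mu(n)&=\|S_n\|_\mu, & \cW(n,\tau)&=W_\mu(S_n+\tau Z,\tau Z),\\
w(\kappa)&=\cW(1,1/\kappa), & m_\mu(\kappa)&=\|\Pr(S_1=1\mid\kappa S_1+Z)\|_\mu .
\end{align*}
On the line, $W_\mu$ is the $L^\mu$ distance between quantile functions. So each of these quantities is a finite sum or a one-dimensional integral.

\section{Properties of Subsampled Gaussian Mechanisms}

All proofs are in the appendix. Propositions 1, 3 and 4 are versions of standard facts.

\st{Proposition 1}{Monotonicity} (a) For bounded $S\ge0$ independent of $Z$, the distance $W_\mu(S+\tau Z,\tau Z)$ is at least $\E S$. It is nondecreasing in $S$ for the stochastic order, and nonincreasing in $\tau$. (b) The function $b_\mu$ is nondecreasing and subadditive. If $c_k\in[0,1]$ and $\sum c_k\le n$ for an integer $n$, then $\|\sum c_kB_k\|_\mu\le b_\mu(n)$.

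\st{Proposition 2}{Posterior Moments} The function $m_\mu$ is continuous and nondecreasing, and
\begin{align}
m_\mu(\kappa)&\le\big(qe^{(\nu-1)\kappa^2/2}\big)^{\nu/\mu} &&\text{for }1\le\nu\le\mu,\label{eq:mu}\\
m_\mu(\kappa)&\ge\tfrac14qe^{(\mu-1)\kappa^2/4} &&\text{if }\mu\kappa^2\le2l,\label{eq:ml1}\\
m_\mu(\kappa)&\ge\tfrac14e^{-(l+z^2)/\mu} &&\text{with }z=(l/\kappa-\kappa/2)_+ .\label{eq:ml2}
\end{align}

\st{Proposition 3}{Transport Along a Curve} Let $X^a$, $a\in[a_0,a_1]\subseteq[0,1]$, be random trajectories on one probability space. Suppose that for $a<a'$ and a constant $C$,
\[
|X_t^{a'}-X_t^a|\le(a'-a)V_t(a)+C(a'-a)^2,\qquad0\le V_t(a)\le C,
\]
and that $\psi_t(a)=\|\E[V_t(a)\mid X^a]\|_\mu$ is continuous. Then the laws of $X^{a_0}$ and $X^{a_1}$ have a coupling $(\xi,\xi')$ with $\|\xi_t-\xi'_t\|_\mu\le\int_{a_0}^{a_1}\psi_t$ for all $t$.

\st{Proposition 4}{Sequential Composition} Assume \eqref{eq:infl} for $b=0$ only, and let $\varepsilon_t=\Delta_tw(\Delta_t/\sigma_t)$. Some coupling has $\|Y_t-Y_t'\|_\mu\le(R_1\varepsilon)_t$ for all $t$. If $F_t^0=0$ and the maps $F_t^1$ are arbitrary, the worst-case value of $W_\mu(Y,Y')$ is exactly $(\sum_t\varepsilon_t^\mu)^{1/\mu}$.

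\medskip The case $F_t^0=0$ is the model used in the proof of Theorem 2 of \cite{yqz}. In SGD each output feeds into the next step, and Proposition 4 is no longer sharp.

\section{Implementation in Deep Learning}

\subsection{Advanced Composition}

For $x\in[0,1]$ let $F_t^x=(1-x)F_t^0+xF_t^1$. For $r,s\in[0,1]$ define
\begin{align*}
Y_t^s&=F_t^{sB_t}(Y^s_{<t})+\sigma_tZ_t,\\
X_t^{r,s}&=(1-r)F_t^{sB_t}(Y^s_{<t})+rF_t^0(X^{r,s}_{<t})+\sigma_tZ_t .
\end{align*}
Then $X^{0,1}=Y$ and $X^{r,0}=Y'$. The parameter $s$ weakens the effect of the record, and $r$ delays it. Let $\pi^{r,s}$ be the vector of posteriors $\pi_u^{r,s}=\Pr(B_u=1\mid X^{r,s})$, given the whole trajectory.

\st{Theorem 1}{Advanced Composition} Let $A$ be an influence matrix and $0\le\alpha\le\rho\le1$. There is a coupling of $Y$ and $Y'$ such that, for every $t$,
\begin{equation}\label{eq:main}
\begin{aligned}
\|Y_t-Y_t'\|_\mu\le{}&\|(\alpha R_\alpha\Delta B)_t\|_\mu+\int_\alpha^\rho\|(R_r^2\Delta\pi^{r,1})_t\|_\mu\,dr\\
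&+(1-\rho)\int_0^1\|(R_\rho R_1\Delta\pi^{\rho,s})_t\|_\mu\,ds .
\end{aligned}
\end{equation}
Moreover, for every $\nu\ge1$,
\begin{equation}\label{eq:post}
\|\pi_u^{r,s}\|_\nu\le m_\nu(s\kappa_u(r)),\qquad\kappa_u(r)=(1-r)\Delta_u\Big(\sum_t(R_r)_{tu}^2/\sigma_t^2\Big)^{1/2}.
\end{equation}

With Minkowski's inequality, \eqref{eq:post} turns \eqref{eq:main} into a bound computable from $\mu$, $q$, $A$, $\Delta$ and $(\sigma_t)$. The dimension does not enter.

\subsection{Privacy Loss and Binomial Moments}

\st{Theorem 2}{Privacy Loss of One Step} For every $\kappa>0$,
\[
\tfrac12m_\mu(\kappa/2)\le w(\kappa)\le\int_0^1m_\mu(s\kappa)\,ds\le12\,w(\kappa).
\]

Two lemmas extend this to a window of $n\ge1$ steps. Call an integer $j$ \emph{admissible} if $nq\le j\le n$, and put $\lambda_j=\log(4j/(nq))$. Part (b) below is an elementary form of known moment estimates \cite{latala}.

\st{Lemma 1}{Binomial Moments} (a) For admissible $j$ we have $\Pr(S_n\ge j)\ge e^{-j\lambda_j}$ and
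\begin{equation}\label{eq:W}
\cW(n,\tau)\ge\frac j8\,e^{-(j\lambda_j+z^2)/\mu},\qquad z=\Big(2\tau\lambda_j-\frac j{4\tau}\Big)_+ .
\end{equation}
(b) If $b_\mu(n)>20nq$, there is an admissible $j$ with $b_{2\mu}(n)\le10j$ and $b_\mu(n)\lesssim je^{-j\lambda_j/\mu}$, such that $j=1$ or $j\lambda_j\le\mu$.

\st{Lemma 2}{Comparison} Let $a>0$. If a random variable $v\ge0$ satisfies $\|v\|_\nu\le\min\{b_\nu(n),nqe^{(\nu-1)a^2/2}\}$ for all $\nu\ge1$, then $\|v\|_\mu\lesssim\cW(n,1/(7a))$.

\subsection{The Optimal Accountant}

Put
\[
\gamma=\min\{L,1/L\},\quad N_t=\sum_{k=0}^{t-1}\gamma^k,\quad\Lambda=\log\Big(e+\frac{\min\{1,\sigma^2\}}q\Big),\quad K=\frac{\mu+\Lambda}{\sigma^2\Lambda^2},
\]
and
\[
\cE_t(c)=qN_t+\frac{w(1/\sigma)}{q^{1/\mu}}\,b_\mu\big(\lceil\min\{N_t,K\}\rceil\big)+\mathbf 1_{L>1}\,L^{t-1}\,\cW\big(\lfloor N_t\rfloor,c\sigma\sqrt{N_t}\big).
\]
The first term is a mean displacement. The second comes from recent participations that the noise has not yet hidden. The third comes from early participations that an expansive update magnifies.

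\st{Theorem 3}{Optimal Wasserstein Accountant} Let $\mu\ge1$, $q\in(0,1)$, $\sigma,L>0$ and $T\ge1$. Every mechanism in $\cC_L$ has one coupling with $\|Y_t-Y_t'\|_\mu\lesssim\cE_t(1/10)$ for all $t\le T$. Furthermore,
\[
\cE_T(3)\lesssim\varepsilon_T^*\lesssim\cE_T(1/10),\qquad
\Big(\sum_{t\le T}\cE_t(3)^\mu\Big)^{1/\mu}\lesssim\varepsilon^*_{\rm all}\lesssim\Big(\sum_{t\le T}\cE_t(1/10)^\mu\Big)^{1/\mu}.
\]
Each lower bound holds already for a scalar recursion $Y_t=aY_{t-1}+B_t+\sigma Z_t$ with $0\le a\le L$. For $L\le1$ the quantity $\cE_t(c)$ does not depend on $c$, so both budgets are determined up to an absolute constant.

\st{Corollary 1}{Explicit Budget} With $G=\sum_{k=0}^{T-1}L^k$,
\[
qG\le\varepsilon_T^*\le qG+q\big(e^{(\mu-1)/(2\sigma^2)}-1\big)\Big[\log(1+N_T)+(1-L^{-2})_+\,G\Big].
\]

\section{Comparisons}\label{sec:comp}

\subsection{Composition}

The distances in Theorem 1 of \cite{yqz} are deterministic, and its parameter $\beta$ is free. Letting $\beta\to\infty$, it bounds the loss of a composition by the sum of the losses of the steps. Take $Y_1=B_1+\sigma Z_1$ and $Y_2=LY_1+\sigma Z_2$. Given the past, the steps have losses at most $1$ and $0$, yet $W_\mu(Y,Y')\ge Lq$. So a hypothesis such as \eqref{eq:infl} is necessary.

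Reading the step losses as distances between marginals does not help. With $Y_1=\sigma Z_1$ and $F_2^1=-F_2^0=\frac12\tanh$, both marginals agree but the joint laws differ.

\subsection{Step-by-Step Couplings}

Call a coupling \emph{step-by-step} if, given the joint past, each run follows its own transition kernel. Shared randomness and optimal coupling of kernels are examples. Take $\mu=2$, $L=1$, $Y_t=Y_{t-1}+B_t+\sigma Z_t$ and $w=w(1/\sigma)$. Under such a coupling each increment of $Y-Y'$ has conditional mean $q$ and conditional second moment at least $w^2$. Hence
\[
\E(Y_T-Y_T')^2\ge T^2q^2+T(w^2-q^2)\ge Tw^2 .
\]
Now let $\sigma^2=1/(8l)$, $T=\lceil q^{-1/2}\rceil$ and $q\to0$. Then $K\to8$, and $w\asymp q^{1/2}$ by Theorem 2, \eqref{eq:mu} and \eqref{eq:ml2}. The methods compare as follows.

\begin{center}
\begin{tabular}{lc}
\toprule
Method & Budget\\
\midrule
Accountant of \cite{yqz} & $\gtrsim\sqrt{d/(ql)}$\\
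Sum of exact one-step losses & $\asymp1$\\
Any step-by-step coupling & $\gtrsim q^{1/4}$\\
Theorem 3 (optimal over $\cC_1$) & $\asymp q^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Long Run}

For $L=1$, $\sigma=1$, $\mu=4$, $q=10^{-3}$ and $T=10^4$, Corollary 1 gives $10\le\varepsilon_T^*\le10.04$. The formula of \cite{yqz} exceeds $9700\,d^{1/4}$.

\section{Discussion}

\subsection{Relations to Other DP Frameworks}

Uniformity in $\mu$ yields a tail bound. For $\delta\le1/e$ and $\mu=\log(1/\delta)$, Markov's inequality gives
\[
\Pr(Y_T\in S)\le\Pr\big(\mathrm{dist}(Y'_T,S)\le e\,\varepsilon_T^*\big)+\delta
\]
for every Borel set $S$, and likewise with the runs exchanged. A WDP budget is a length, and it stays bounded as $\sigma\to0$. It should not be read as the $\varepsilon$ of differential privacy.

\subsection{Limitations}

For $L>1$, the third terms of our upper and lower bounds use noise levels that differ by a factor $30$. We have not removed this factor. The absolute constants in Theorem 3 are large and not optimized, so Theorem 1 and Corollary 1 are the forms to use numerically. Optimality refers to $\cC_L$ under addition or removal of a record. A narrower family of losses may have a smaller budget.

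\section{Conclusion}

Up to constants, the worst-case Wasserstein budget of noisy SGD is that of a scalar linear recursion. It consists of a mean displacement, a window of recent steps and, for expansive updates, a window of early steps. Attaining it in general requires coupling whole trajectories.

\appendix
\section{Proof of Propositions and Theorems}

We write $p=\mu-1$ and $m=m_\mu$. Besides textbook facts, we use two published results.

\medskip\noindent\textbf{Fact A} (Gaussian composition and Blackwell's theorem \cite[Theorems 2.10 and 3.2, Corollary 3.3]{drs}). Suppose that, given any common past, step $t$ of each of two processes is Gaussian with covariance $\sigma_t^2I$, and the two means are at distance at most $\sigma_tk_t$, for constants $k_t$. Let $\kappa^2=\sum_tk_t^2$. Then one Markov kernel maps $\mathcal N(0,1)$ and $\mathcal N(\kappa,1)$ to the laws of the two processes.

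\medskip\noindent\textbf{Fact B} (Pr\'ekopa \cite{prekopa}). If $f(x,t)$ is log-concave, so is $t\mapsto\int f(x,t)\,dx$.

\subsection{Proof of Proposition 1}

(a) The first claim is Jensen's inequality. The quantile function of $S+\tau Z$ lies above that of $\tau Z$ and increases with $S$ in the stochastic order. Adding the same independent Gaussian to both sides of a coupling gives monotonicity in $\tau$.

(b) Monotonicity is clear, and subadditivity is Minkowski's inequality. The norm $\|\sum c_kB_k\|_\mu$ is convex in $c$. The vertices of the allowed polytope are $0/1$ vectors with at most $n$ ones. \hfill$\square$

\subsection{Proof of Proposition 2}

Monotonicity follows by adding noise to the observation and applying Jensen's inequality. Let $\pi$ be the posterior and $h(u)=qe^u/(1-q+qe^u)$. Since $\E\pi^\mu=\E[S_1\pi^p]$,
\begin{equation}\label{eq:rep}
m(\kappa)^\mu=q\,\E\,h(\kappa Z+\kappa^2/2)^p,
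\end{equation}
which is continuous in $\kappa$.

Let $\phi_0,\phi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\kappa,1)$. By convexity of $x^{1-\nu}$,
\[
\E\pi^\nu=q^\nu\!\int\phi_1^\nu\big((1-q)\phi_0+q\phi_1\big)^{1-\nu}\le q^\nu\big((1-q)e^{\nu(\nu-1)\kappa^2/2}+q\big)\le q^\nu e^{\nu(\nu-1)\kappa^2/2}.
\]
As $\pi^\mu\le\pi^\nu$, this gives \eqref{eq:mu}.

We have $h(u)\ge\frac12\min\{1,qe^u\}$. Also $\Pr(Z\ge z)\ge\frac14e^{-z^2}$ for $z\ge0$, because $(z+x)^2/2\le z^2+x^2$. Restricting \eqref{eq:rep} to $Z\ge z$ gives
\[
m(\kappa)^\mu\ge4^{-\mu}qe^{-z^2}\min\{1,qe^{\kappa z+\kappa^2/2}\}^p .
\]
The choice $z=p\kappa/2$ gives \eqref{eq:ml1}, and $z=(l/\kappa-\kappa/2)_+$ gives \eqref{eq:ml2}. \hfill$\square$

\subsection{Proof of Proposition 3}

Take a uniform grid $(g_i)$ of mesh $h$ on $[a_0,a_1]$. Let $(\xi^i)$ be a Markov chain in which $(\xi^i,\xi^{i+1})$ has the law of $(X^{g_i},X^{g_{i+1}})$. Fix $t$, and put $D_i=|\xi_t^{i+1}-\xi_t^i|\le2Ch$ and
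\[
\bar D_i=\E[D_i\mid\xi^0,\dots,\xi^i]=\E[D_i\mid\xi^i].
\]
The hypothesis gives $\|\bar D_i\|_\mu\le h\psi_t(g_i)+Ch^2$. The martingale sum $\sum_i(D_i-\bar D_i)$ is bounded by $2C$ and has variance at most $4C^2h$, so it tends to zero in $L^\mu$. The $t$-th components of the two ends of the chain are therefore at $L^\mu$ distance at most $\|\sum_iD_i\|_\mu\le\int\psi_t+o(1)$.

The joint laws of the two ends have fixed marginals, so a subsequence converges weakly as $h\to0$. By lower semicontinuity, the limit satisfies the bound for every $t$. \hfill$\square$

\subsection{Proof of Proposition 4}

Given the past, $Y_t-F_t^0(Y_{<t})=B_tg+\sigma_tZ_t$ for a known $g$ with $|g|\le\Delta_t$. Couple this vector with the noise of $Y'_t$ by quantiles along $g$, and identically on $g^\perp$. By Proposition 1(a), the conditional $L^\mu$ cost is at most $\varepsilon_t$. So the vector $x_t=\|Y_t-Y_t'\|_\mu$ satisfies $x\le Ax+\varepsilon$. Since $A$ is nonnegative and nilpotent,
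\begin{equation}\label{eq:res}
x\le rAx+y\quad\Longrightarrow\quad x\le R_ry\qquad(r\ge0),
\end{equation}
and the bound follows. If $F_t^0=0$, take $A=0$. Constant maps $F_t^1$ of norm $\Delta_t$ give equality, because always
\begin{equation}\label{eq:marg}
W_\mu(Y,Y')^\mu\ge\sum_tW_\mu(Y_t,Y_t')^\mu .
\end{equation}
\hfill$\square$

\subsection{Proof of Theorem 1}

For a trajectory $x$ let $[x]=(|x_t|)_t$. Each $F_t^x$ satisfies \eqref{eq:infl}, and $|F_t^x-F_t^{x'}|\le|x-x'|\Delta_t$. We omit the subscript $<t$ in arguments.

\medskip\noindent\emph{Speed in $r$.} Write $X^r=X^{r,1}$. Since $Y_t-X_t^r=r(F_t^{B_t}(Y)-F_t^0(X^r))$, \eqref{eq:infl} and \eqref{eq:res} give
\begin{equation}\label{eq:sync}
[F^B(Y)-F^0(X^r)]\le R_r\Delta B,\qquad[Y-X^r]\le rR_r\Delta B .
\end{equation}
For $r<r'$,
\[
X_t^{r'}-X_t^r=r'\big(F_t^0(X^{r'})-F_t^0(X^r)\big)+(r'-r)\big(F_t^0(X^r)-F_t^{B_t}(Y)\big).
\]
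By \eqref{eq:res} and \eqref{eq:sync},
\begin{equation}\label{eq:vr}
[X^{r'}-X^r]\le(r'-r)R_{r'}R_r\Delta B .
\end{equation}
As $R_r$ is polynomial in $r$, the right side is $(r'-r)R_r^2\Delta B+O((r'-r)^2)$.

\medskip\noindent\emph{Speed in $s$.} By \eqref{eq:res}, $[Y^s-Y^{s'}]\le|s-s'|R_1\Delta B$. Also
\[
X_t^{\rho,s}-X_t^{\rho,s'}=(1-\rho)(Y_t^s-Y_t^{s'})+\rho\big(F_t^0(X^{\rho,s})-F_t^0(X^{\rho,s'})\big),
\]
so
\begin{equation}\label{eq:vs}
[X^{\rho,s}-X^{\rho,s'}]\le|s-s'|(1-\rho)R_\rho R_1\Delta B .
\end{equation}

\medskip\noindent\emph{Posteriors.} Fix $r,s$ and condition on $B=b$. The value $x$ of $X^{r,s}$ determines the value $y^b$ of $Y^s$ through the recursion
\[
y_t^b=x_t+r\big(F_t^{sb_t}(y^b)-F_t^0(x)\big).
\]
Here $y_t^b$ depends on $x$ only through $x_{\le t}$. Thus, given $x_{<t}$, the vector $X_t^{r,s}$ is Gaussian with covariance $\sigma_t^2I$ and mean $(1-r)F_t^{sb_t}(y^b)+rF_t^0(x)$.

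Let $b$ and $b'$ differ only at $u$. For the same $x$, put $f_t=|F_t^{sb_t}(y^b)-F_t^{sb'_t}(y^{b'})|$. Then $|y_t^b-y_t^{b'}|=rf_t$, so $f_t\le r(Af)_t+s\Delta_u\mathbf 1_{t=u}$. By \eqref{eq:res}, the two means at step $t$ are at distance at most $(1-r)s\Delta_u(R_r)_{tu}$.

By Fact A, conditionally on $(B_t)_{t\ne u}$, the pair $(B_u,X^{r,s})$ can be generated by applying a Markov kernel to $s\kappa_u(r)B_u+Z$. Jensen's inequality gives
\[
\|\Pr(B_u=1\mid X^{r,s},(B_t)_{t\ne u})\|_\nu\le m_\nu(s\kappa_u(r)).
\]
A second application removes the conditioning on $(B_t)_{t\ne u}$ and proves \eqref{eq:post}.

\medskip\noindent\emph{The coupling.} The conditional densities of $X^{r,s}$ given $B$ are positive and jointly continuous in $(x,r,s)$, and $X^{r,s}$ is continuous in $(r,s)$. So the integrands in \eqref{eq:main} are continuous. Couple $Y$ with $X^{\alpha,1}$ by \eqref{eq:sync}. Couple $X^{\alpha,1}$ with $X^{\rho,1}$ by Proposition 3 and \eqref{eq:vr}. Couple $X^{\rho,1}$ with $X^{\rho,0}=Y'$ by Proposition 3 and \eqref{eq:vs}. Gluing the three couplings and applying Minkowski's inequality gives \eqref{eq:main}. \hfill$\square$

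\subsection{Proof of Theorem 2}

Let $X^s=sS_1+Z/\kappa$. Proposition 3 with $V=S_1$ gives the middle inequality.

Fix $s$, and let $Q_s$ be the quantile function of $X^s$. Write $X^s=Q_s(U)$ with $U$ uniform. The posterior $\pi=\E[S_1\mid X^s]$ is nondecreasing in $X^s$, so $\pi^p=\omega(U)$ with $\omega\ge0$ nondecreasing. The rearrangement inequality and $Q_s\ge Q_0$ give
\[
\int_0^1Q_1\omega\ge\E[X^1\omega(U)]=\int_0^1Q_s\omega+(1-s)\E\pi^\mu\ge\int_0^1Q_0\omega+(1-s)m(s\kappa)^\mu .
\]
By H\"older's inequality, $\int(Q_1-Q_0)\omega\le w(\kappa)m(s\kappa)^p$. Hence
\begin{equation}\label{eq:ws}
w(\kappa)\ge(1-s)m(s\kappa),
\end{equation}
and $s=1/2$ gives the first inequality.

For the last inequality, \eqref{eq:rep} gives
\[
\sqrt t\,m(\sqrt t)^\mu=\frac q{\sqrt{2\pi}}\int h(x+t/2)^pe^{-x^2/(2t)}\,dx .
\]
The function $h$ is log-concave, and $x^2/t$ is jointly convex for $t>0$. By Fact B the left side is log-concave in $t$. Taking its $\mu$-th root, multiplying by $t^{p/(2\mu)}$ and rescaling shows that $H(t)=\sqrt t\,m(\kappa\sqrt t)$ is log-concave. It is also continuous and increasing, with $H(0)=0$.

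Choose $t_0\in(0,1)$ with $H(t_0)=H(1)/e$. Log-concavity gives $H(t)\le H(1)e^{-(1-t)/(1-t_0)}$ for $t\le t_0$. Therefore
\[
\int_0^1H\le(e+1)(1-t_0)H(t_0)\le2(e+1)w(\kappa),
\]
by \eqref{eq:ws} with $s=\sqrt{t_0}$. By Chebyshev's integral inequality, $\int_0^1H=2\int_0^1s^2m(s\kappa)\,ds\ge\frac23\int_0^1m(s\kappa)\,ds$. Finally, $3(e+1)<12$. \hfill$\square$

\subsection{Proof of Lemma 1}

(a) Form $j$ disjoint groups of $\lfloor n/j\rfloor\ge n/(2j)$ trials. Each contains a success with probability at least $1-e^{-nq/(2j)}\ge nq/(4j)$. This proves the tail bound. So $S_n$ stochastically dominates $j$ times a Bernoulli variable of mean $e^{-j\lambda_j}$. Apply Proposition 1(a), Theorem 2 with $\kappa=j/\tau$, and \eqref{eq:ml2}, using this mean in place of $q$. This gives \eqref{eq:W}.

(b) From $k\le e^{k-1}$ and $\Pr(S_n=k)\le(nq)^k/k!$ we get
\begin{equation}\label{eq:small}
b_\mu(n)^\mu\le nq\exp(nqe^\mu).
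\end{equation}
Let $j$ be the largest admissible integer with $j\lambda_j\le\mu$, or $\lceil nq\rceil$ if there is none. If $j=n$, then $b_{2\mu}(n)\le j$. Otherwise $i=j+1$ is admissible and $i\lambda_i>\mu$. Since $\lambda_i\ge\log4$,
\[
\E e^{\lambda_iS_n}\le\exp(nqe^{\lambda_i})=e^{4i}\le e^{3i\lambda_i}.
\]
So $\Pr(S_n\ge(3+x)i)\le e^{-\mu x}$ for $x\ge0$. A standard exponential variable has $L^{2\mu}$ norm at most $2\mu$, whence $b_{2\mu}(n)\le5i\le10j$.

If $j\lambda_j\le\mu$, we are done. Otherwise $j=\lceil nq\rceil$, and $20nq<b_\mu(n)\le10j$ forces $j=1$. Then $\lambda_1>\mu$ means $nqe^\mu<4$, and \eqref{eq:small} gives $b_\mu(n)^\mu\le4e^4e^{-\lambda_1}$. \hfill$\square$

\subsection{Proof of Lemma 2}

Put $\tau=1/(7a)$ and $\cW=\cW(n,\tau)\ge nq$. We may assume $b_\mu(n)>20nq$ and $e^{\mu a^2}>4$, since otherwise $\|v\|_\mu\le20nq$. Take $j$ from Lemma 1(b), and put $\lambda=\lambda_j$.

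\medskip\noindent\emph{Case $\mu a^2\ge\lambda$.} If $z=0$ in \eqref{eq:W}, then $\cW\gtrsim b_\mu(n)\ge\|v\|_\mu$. Otherwise $j<8\tau^2\lambda$, so $\nu=\lambda/a^2=49\tau^2\lambda$ lies in $[1,\mu]$. Also $j\lambda+z^2\le12\tau^2\lambda^2\le\nu\lambda/4$, so $\cW\ge\frac j8e^{-\nu\lambda/(4\mu)}$. The hypothesis gives $\|v/j\|_\nu\le4e^{-\lambda/2}$ and $\|v/j\|_{2\mu-\nu}\le10$. By the Cauchy--Schwarz inequality,
\[
\E(v/j)^\mu\le\|v/j\|_\nu^{\nu/2}\,\|v/j\|_{2\mu-\nu}^{\mu-\nu/2}\le20^\mu e^{-\nu\lambda/4}.
\]
Thus $\|v\|_\mu\le160\,\cW$.

\medskip\noindent\emph{Case $\mu a^2<\lambda$.} Put $x=nqe^{\mu a^2}/4$, so that $nq<x<j$.

If $x\le1$, then $1$ is admissible and $\mu a^2\le\lambda_1$. The variable $S_n$ dominates a Bernoulli variable of mean $nq/4$. For that mean, Theorem 2 and \eqref{eq:ml1} at $\kappa=\sqrt2a\le1/(2\tau)$ give $\cW\ge\frac{nq}{32}e^{pa^2/2}\ge\|v\|_\mu/32$.

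If $x>1$, then $i=\lceil x\rceil\le\min\{j,2x\}$ is admissible. As $j\ge2$, we have $i\lambda_i\le j\lambda\le\mu$. Moreover $\lambda_i\le\mu a^2+\log2\le2\mu a^2$, so \eqref{eq:W} for $i$ has $z^2\le16\mu^2a^2/49$. Hence
\[
\cW\ge\frac x{8e}e^{-\mu a^2/2}=\frac{nq}{32e}e^{\mu a^2/2}\ge\frac{\|v\|_\mu}{32e}.
\]
\hfill$\square$

\subsection{Proof of Theorem 3}

Write $w=w(1/\sigma)$ and $C_0=1100$, and let $M_t$ be the second term of $\cE_t$. We use $1\le N_t\le t$ and $(1-\gamma)N_t\le1$ throughout.

\medskip\noindent\textbf{Step 1: the second term.} We claim that
\begin{equation}\label{eq:win}
\cW(n,e\sigma\sqrt n)\gtrsim b_\mu(n)\qquad\text{for integers }1\le n\le K/C_0 .
\end{equation}
We may assume $b_\mu(n)>20nq$. Take $j$ from Lemma 1(b), and put $\lambda=\lambda_j$ and $\tau=e\sigma\sqrt n$. It suffices to show $z^2\le5\mu$ in \eqref{eq:W}.

Suppose $z>0$, that is, $j<8\tau^2\lambda$. Together with $j\le n$ and $\lambda>1$, this gives $j/n\le8e^2\lambda\min\{1,\sigma^2\}$. Hence $\lambda\le\Lambda+\log(32e^2\lambda)$. Since $\Lambda\ge1$ and $\frac89x>\log(32e^2x)$ for $x\ge9$, it follows that $\lambda\le9\Lambda$. Now $\tau^2\le e^2(\mu+\Lambda)/(C_0\Lambda^2)$, so
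\[
1\le j<72\tau^2\Lambda\le\tfrac12(1+\mu/\Lambda).
\]
Thus $\mu>\Lambda$, and $z^2\le4\tau^2\lambda^2\le648e^2\mu/C_0\le5\mu$. This proves \eqref{eq:win}.

Shared noise gives $w\le q^{1/\mu}=b_\mu(1)$. If $K\ge C_0$, then \eqref{eq:win} with $n=1$ gives $w\gtrsim q^{1/\mu}$. Together with subadditivity of $b_\mu$, this shows
\begin{equation}\label{eq:M}
M_t\asymp w\quad\text{if }K<C_0,\qquad M_t\asymp b_\mu(\lceil\min\{N_t,K\}\rceil)\quad\text{if }K\ge C_0 .
\end{equation}

\medskip\noindent\textbf{Step 2: lower bounds.} Take $F_t^b(y)=ay+b$ on the line, with $y_0=0$.

For $a=L$, the means at time $t$ differ by $q\sum_{k<t}L^k\ge qN_t$. If $L>1$, then $Y_t=L^{t-1}\sum_{u\le t}\gamma^{u-1}(B_u+\sigma Z_u)$. With $n=\lfloor N_t\rfloor$, the first $n$ weights in this sum are at least $(1-1/n)^{n-1}\ge1/e$. Its noise variance is at most $\sigma^2N_t$. Proposition 1(a) gives
\[
W_\mu(Y_t,Y_t')\ge e^{-1}L^{t-1}\cW(n,3\sigma\sqrt{N_t}).
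\]
So $a=L$ yields the first and third terms of $\cE_t(3)$ at every $t$.

Next fix $t_0\le T$. We find $a$ with $W_\mu(Y_t,Y'_t)\gtrsim M_{t_0}$ for all $t\ge t_0$. If $K<C_0$, take $a=0$, for which the distance is $w$. Otherwise take $n=\lfloor\min\{N_{t_0},K/C_0\}\rfloor$ and $a=1-1/n\le\gamma\le L$. The last $n$ weights are at least $1/e$, and the noise variance is at most $n\sigma^2$. By \eqref{eq:win}, subadditivity and \eqref{eq:M},
\[
W_\mu(Y_t,Y_t')\ge e^{-1}\cW(n,e\sigma\sqrt n)\gtrsim b_\mu(n)\gtrsim M_{t_0}.
\]
For $\varepsilon_T^*$ take $t_0=T$. For $\varepsilon^*_{\rm all}$ take $t_0=\lceil T/2\rceil$ and use \eqref{eq:marg}; here $N_T\le2N_{t_0}$, so $M_t\le2M_{t_0}$ for all $t\le T$. In each case the better of the two values of $a$ gives the lower bound.

\medskip\noindent\textbf{Step 3: reduction of the upper bound.} Apply Theorem 1 with $A_{t,t-1}=L$, all other entries zero, and $\rho=\min\{1,L^{-2}\}$. Call the three terms of \eqref{eq:main} $U_1,U_2,U_3$. With $k=t-u+1$, their coefficients are
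\begin{equation}\label{eq:coef}
\alpha^kL^{k-1},\qquad k(rL)^{k-1},\qquad(1-\rho^k)L^{k-1}.
\end{equation}
We have $\rho^kL^{k-1}\le\gamma^{k-1}$. For $r\le\rho$ we have $rL\le\sqrt r$, and therefore
\begin{equation}\label{eq:kap}
\kappa_u(r)^2\le\frac{1-r}{\sigma^2},\qquad\sum_kk(rL)^{k-1}\le\frac4{(1-r)^2},\qquad\int_0^\rho\sum_{k\le t}k(rL)^{k-1}dr\le N_t .
\end{equation}
Define
\[
f(x)=\big(m(1/(\sigma\sqrt x))-2q\big)_+,\qquad I(x)=\int_x^\infty f .
\]
The function $f$ is nonincreasing. By \eqref{eq:mu} with $\nu=\mu$,
\begin{equation}\label{eq:I}
I(x)=0\ \text{ for }x\ge p/\sigma^2,\qquad I(x)\le\frac{pq}{\sigma^2}\,e^{p/(2\sigma^2x)}\ \text{ for }x>0 .
\end{equation}

To bound $U_2$, use Minkowski's inequality, \eqref{eq:post}, \eqref{eq:kap} and the substitution $x=1/(1-r)$. For $\alpha=0$ this gives
\begin{equation}\label{eq:U0}
U_1+U_2\le2qN_t+4I(1).
\end{equation}
Now let $\alpha=\min\{\rho,1-1/(2n)\}$ for an integer $n\ge1$. The coefficients of $U_1$ lie in $[0,1]$. Their sum is at most $N_t$, and at most $1/(1-\sqrt\alpha)\le4n$. Either $U_2=0$ or its integral starts at $x=2n$. As $f(2n)\le I(n)/n$, Proposition 1(b) and \eqref{eq:kap} give
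\begin{equation}\label{eq:Un}
U_1+U_2\le\min\{4b_\mu(n),b_\mu(\lceil N_t\rceil)\}+2qN_t+\min\{4,N_t/n\}\,I(n).
\end{equation}
Steps 4 and 5 show $U_1+U_2\lesssim qN_t+M_t$ for a choice of $\alpha$ that does not depend on $t$. We will use that, if $\Lambda\ge3$,
\begin{equation}\label{eq:Lam}
e^{-\Lambda}\le\frac q{\min\{1,\sigma^2\}}\le2e^{-\Lambda}.
\end{equation}

\medskip\noindent\textbf{Step 4: the case $K<C_0$.} By \eqref{eq:M} and \eqref{eq:U0}, we need $I(1)\lesssim w$. For $C\ge1$, Theorem 2 gives
\[
\int_1^Cf\le2C^{3/2}\int_0^1m(s/\sigma)\,ds\le24C^{3/2}w .
\]
So it suffices to prove $I(C)\lesssim w$ for some absolute $C$.

If $\Lambda<3$, then $\mu/\sigma^2\le9C_0$ and $I(9C_0)=0$. Let $\Lambda\ge3$. Then $l\ge\Lambda/2$ by \eqref{eq:Lam}. With $C_1=4C_0$, the bound $K<C_0$ gives
\[
\sigma^2l\ge1/C_1,\qquad y:=\sigma^2l^2/\mu\ge1/C_1 .
\]
Put $C_2=C_1+4$, and recall that $w\ge\frac12m(1/(2\sigma))$.

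Suppose $C_2y\le l/4$. By \eqref{eq:ml2}, $w\ge\frac18e^{-(l+4\sigma^2l^2)/\mu}\ge\frac18e^{-C_2y}$. For $2C_2\le x\le\mu/(\sigma^2l)$, \eqref{eq:mu} with $\nu=\sigma^2lx\in[1,\mu]$ gives $f(x)\le e^{-xy/2}$. Using \eqref{eq:I} at $\mu/(\sigma^2l)$ for the rest of the integral,
\[
I(2C_2)\le2C_1e^{-C_2y}+C_1l^2e^{-l/2}\lesssim e^{-C_2y}\lesssim w .
\]

Suppose $C_2y>l/4$. Then $\kappa^2=1/(2C_2\sigma^2)$ satisfies $\mu\kappa^2\le2l$ and $\kappa\le1/(2\sigma)$. By \eqref{eq:ml1}, $w\ge\frac18qe^g$ with $g=p/(8C_2\sigma^2)$. By \eqref{eq:I}, $I(8C_2)\le8C_2qge^{g/2}\lesssim w$.

\medskip\noindent\textbf{Step 5: the case $K\ge C_0$.} Put $\beta=b_\mu(\lceil K\rceil)$. It suffices to find an integer $n$ with
\begin{equation}\label{eq:goal}
n\ge K/2,\qquad b_\mu(n)+I(n)\lesssim\beta .
\end{equation}
Indeed, if $N_t\ge K$, the right side of \eqref{eq:Un} is then $\lesssim qN_t+\beta$. If $N_t<K$, subadditivity gives $\beta\le2(K/N_t)b_\mu(\lceil N_t\rceil)$, and the right side is $\lesssim b_\mu(\lceil N_t\rceil)$. In both cases \eqref{eq:M} applies.

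Let $n_1=\mu/(\sigma^2\Lambda)$, so that $n_1\ge K/2\ge1$. If $\Lambda<3$, take $n=\lceil\mu/\sigma^2\rceil\le9\lceil K\rceil$, for which $I(n)=0$. From now on $\Lambda\ge3$.

\medskip\noindent\emph{(i) $\mu\le\Lambda$.} Here $1\le K\sigma^2\Lambda\le2$, so $\sigma<1$. By \eqref{eq:Lam}, $g=q/(\sigma^2\Lambda)$ satisfies $g\le2e^{-\Lambda}/\Lambda\le e^{-\Lambda}$. Also $\beta^\mu\ge1-e^{-Kq}\ge g/2$.

Take $n=\lceil n_1\rceil$. Then $nq\le2\mu g\le4e^{-\mu}$, so \eqref{eq:small} gives $b_\mu(n)\le(2e^4\mu g)^{1/\mu}\lesssim\beta$. With $y=p\Lambda/\mu$ we have $\mu\le1+y$ and $g\le g^{1/\mu}e^{-y}$. By \eqref{eq:I},
\[
I(n)\le\mu yg\,e^{y/2}\le g^{1/\mu}(1+y)ye^{-y/2}\lesssim\beta .
\]

\medskip\noindent\emph{(ii) $\mu>\Lambda$.} Here $\mu\le K\sigma^2\Lambda^2\le2\mu$. Let $J=\min\{K,\mu/\Lambda\}\ge1$ and $j=\lfloor J\rfloor$. We first show $\beta\gtrsim J$. This is clear if $\lceil K\rceil q\ge j$. Otherwise $j$ is admissible for $\lceil K\rceil$ trials, and by \eqref{eq:Lam},
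\[
\lceil K\rceil q/j\ge q\max\{1,1/(\sigma^2\Lambda)\}\ge e^{-\Lambda}/\Lambda\ge e^{-2\Lambda}.
\]
So $j\lambda_j\le3j\Lambda\le3\mu$, and the tail bound of Lemma 1(a) gives $\beta\ge e^{-3}j$.

Next, \eqref{eq:I} and \eqref{eq:Lam} give
\[
I(n_1)\le\frac{2\mu e^{-\Lambda/2}}{\max\{1,\sigma^2\}}\lesssim\frac\mu{\Lambda^2\max\{1,\sigma^2\}}\le J .
\]

If $\sigma^2\Lambda\le1$, then $J=\mu/\Lambda$, and we take $n=\lceil n_1\rceil$. By \eqref{eq:Lam}, $\E e^{\Lambda S_n}\le\exp(nqe^\Lambda)\le e^{2\mu}$. Since $x^\mu\le(\mu/(e\Lambda))^\mu e^{\Lambda x}$ for $x\ge0$, we get $b_\mu(n)\le eJ$.

If $\sigma^2\Lambda>1$, then $J\ge K/2$, and we take $n=\lceil K\rceil$. For $n\le x\le n_1$, apply \eqref{eq:mu} with $\nu=\sigma^2\Lambda x\in[1,\mu]$. As $qe^{\Lambda/2}\le2e^{-\Lambda/2}\le e^{-\Lambda/4}$, it gives $f(x)\le e^{-x/(4K)}$. Hence $I(n)\le4K+I(n_1)\lesssim J$. This proves \eqref{eq:goal} in all cases.

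\medskip\noindent\textbf{Step 6: the third term.} If $L\le1$, then $\rho=1$ and $U_3=0$. Let $L>1$ and $n=\lfloor N_t\rfloor$. For fixed $s$ put
\[
v=\frac1{2L^{t-1}}\sum_{k\le t}(1-\rho^k)L^{k-1}\pi^{\rho,s}_{t-k+1}.
\]
Its coefficients lie in $[0,1]$ and sum to at most $N_t/2\le n$. Jensen's inequality and Proposition 1(b) give $\|v\|_\nu\le b_\nu(n)$. By \eqref{eq:kap},
\[
\kappa_u(\rho)^2\le\frac{1-\gamma^2}{\sigma^2}\le\frac2{\sigma^2N_t}=:a^2 .
\]
So \eqref{eq:post} and \eqref{eq:mu} give $\|v\|_\nu\le nqe^{(\nu-1)a^2/2}$. Since $7\sqrt2<10$, Lemma 2 and Proposition 1(a) give
\[
U_3\lesssim L^{t-1}\cW(n,\sigma\sqrt{N_t}/10).
\]
Thus one coupling satisfies $\|Y_t-Y_t'\|_\mu\lesssim\cE_t(1/10)$ for all $t$. Taking $t=T$ bounds $\varepsilon_T^*$, and summing $\mu$-th powers bounds $\varepsilon^*_{\rm all}$. \hfill$\square$

\subsection{Proof of Corollary 1}

The lower bound is the difference of means for $F_t^b(y)=Ly+b$. For the upper bound, use Theorem 1 with $\alpha=0$ and $\rho=\min\{1,L^{-2}\}$. Put $c=p/(2\sigma^2)$. By \eqref{eq:post}, \eqref{eq:mu}, \eqref{eq:kap} and convexity, for $r\le\rho$,
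\[
\|\pi_u^{r,s}\|_\mu\le qe^{c(1-r)}\le q+q(e^c-1)(1-r).
\]
Insert this into \eqref{eq:main} with the coefficients \eqref{eq:coef}. The constant $q$ contributes $qG$. The coefficient of $q(e^c-1)$ is
\[
\sum_{k\le T}L^{k-1}\Big[\int_0^\rho kr^{k-1}(1-r)\,dr+(1-\rho)(1-\rho^k)\Big]=(1-\rho)G+\sum_{k\le T}\frac{L^{k-1}\rho^{k+1}}{k+1}.
\]
With $N_0=0$, the $k$-th term of the last sum is at most
\[
\frac{\gamma^{k-1}}{1+N_k}\le\log(1+N_k)-\log(1+N_{k-1}).
\]
These bounds telescope to $\log(1+N_T)$. \hfill$\square$

\end{document}
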